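# Scaling-Invariant Steepest Descent and a Maximum Principle for Linear Programming

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Affine scaling is steepest descent in the metric $\sum dx_i^2/x_i^2$. Bayer and Lagarias observed that this metric is one of a family invariant under rescaling of the variables, namely $\sum C_{ij}\,dx_i\,dx_j/(x_ix_j)$ with $C$ positive definite. We ask which members of the family solve linear programs.

We treat the more general metrics obtained by measuring relative displacements in any smooth strictly convex norm. We attach to the norm a finite set of vectors, its equilibrium potentials. Along a trajectory whose objective value has a finite limit, the exponents of the coordinates converge to one of these vectors. Steepest descent solves every linear program without stalling (that is, for each fixed program and target value, within a length linear in the logarithmic size of the starting point) if and only if the potentials obey a strong maximum principle. In that case a short-step algorithm also drives the objective to its optimal value. No nondegeneracy is assumed.

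For Riemannian metrics and bounded feasible regions, the criterion is that every proper principal submatrix of $C$ have positive row sums. A negative row sum makes an open set of trajectories on a triangle converge to a non-optimal vertex. Finally, we show that all trajectories of an invariant Riemannian metric are algebraic exactly when the metric is diagonal or conformal to the Hessian of a monomial with rational exponents, up to sign.

## 1. Introduction

The affine scaling algorithm of Dikin [D] became widely known after Karmarkar's work [K]. Bayer and Lagarias [BL1] studied the integral curves of its vector field, the *A-trajectories*. They presented Karmarkar's observation that these are the steepest descent curves of the objective function for the metric $\sum dx_i^2/x_i^2$, and in [BL2] they showed that the curves are algebraic.

Appendix B of [BL1] determines all Riemannian metrics on the positive orthant that are invariant under the scalings $x_i\mapsto d_ix_i$. They are

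$$ds^2=\sum_{i,j=1}^n C_{ij}\,\frac{dx_i\,dx_j}{x_ix_j},\qquad C\text{ symmetric positive definite}.\tag{1.1}$$

The off-diagonal terms are then eliminated by requiring invariance under the inversions $x_i\mapsto 1/x_i$. But inversions do not carry linear programs to linear programs. Each metric (1.1) is complete, is independent of the units of the variables, and defines an interior point method. Which of these methods find the optimum? Which have algebraic trajectories? To our knowledge neither question has been considered.

The first question has content already on a triangle. Consider

$$\text{minimize } x_1-x_2\quad\text{subject to}\quad x_1+x_2+x_3=1,\ x\ge0,\qquad\qquad C=\begin{pmatrix}5&-2&0\\-2&1&0\\0&0&1\end{pmatrix}.\tag{1.2}$$

We shall see that an open set of steepest descent curves converges to the non-optimal vertex $(0,0,1)$. As $x_1$ decreases, the metric drags $x_2$ down at twice the logarithmic rate, and the profitable variable never gets a chance to grow. Our main result identifies the general form of this obstruction and shows that, apart from a borderline case in which trajectories stall, there is no other.

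Earlier convergence results are of two main kinds. For A-trajectories the limiting behavior was determined by Adler and Monteiro [AM]. Convergence of the discrete algorithm on degenerate programs was proved by Tsuchiya [T], Tseng and Luo [TL], and Tsuchiya and Muramatsu [TM]. Other diagonal metrics are treated in [CPOC].

The second kind concerns Hessian metrics. Alvarez, Bolte and Brahic [ABB, Proposition 4.1] prove convergence of objective values for well-posed flows in the Hessian metric of a Legendre function; see [BMSS] for a discrete version. Their Lyapunov function is a Bregman distance, and they show that a Lyapunov function of this type exists only for Hessian metrics [ABB, Theorem 3.1]. The metric (1.1) is Hessian only when $C$ is diagonal, so a different argument is needed. We also mention Rapcsák and Thang [RT], who give polynomial variable metric algorithms for canonical form programs for a class of Riemannian metrics.

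Our substitute for the Bregman distance is the norm of the vector of exponents $\log x_i/\log g$, where $g$ is the excess of the objective over a fixed level. This quantity is almost decreasing. The idea is a logarithmic analogue of the control function used by Kurdyka, Mostowski and Parusiński [KMP] to prove Thom's gradient conjecture. Sorting coordinates into layers by size, as we do in Lemma 4.1, is familiar from Vavasis and Ye [VY]. The use of contractions as test functions, and the language of condensers, come from potential theory [BD].

Section 2 gives the definitions and results. Sections 3–6 deal with convergence, and Section 7 with algebraicity.

## 2. Summary of results

### A. Trajectories

Fix $n\ge2$. A *linear program* will mean

$$\text{minimize }\langle c,x\rangle\quad\text{subject to}\quad Ax=b,\ x\ge0,\tag{2.1}$$

where the feasible region $P$ has nonempty positive part $P^\circ=\{x\in P:x>0\}$ and the objective is not constant on $P$. The optimal value is $z^*\ge-\infty$. The program is *bounded* if $P$ is bounded.

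We write $X=\operatorname{diag}(x)$, $e=(1,\dots,1)^T$, and $e_N$ for the indicator vector of $N\subseteq[n]=\{1,\dots,n\}$. Scalar functions act on vectors coordinatewise.

A norm $\|\cdot\|$ on $\mathbb R^n$ is *regular* if it is strictly convex and is $C^1$ away from $0$. It defines the scaling-invariant metric $ds=\|X^{-1}dx\|$. The metric (1.1) is the case $\|h\|^2=\langle Ch,h\rangle$. For $x\in P^\circ$ put

$$V_x=\{h:AXh=0\},\qquad \sigma(x)=\max\{\langle c,Xh\rangle: h\in V_x,\ \|h\|\le1\}>0 .$$

The maximum is attained at a unique vector $d(x)$, which depends continuously on $x$. A *trajectory* is a solution in $P^\circ$ of

$$\dot x=-X\,d(x),\qquad x(0)=x_0 .\tag{2.2}$$

Solutions exist by Peano's theorem. They continue for all $t$, because $u=\log x$ moves with unit speed. Our statements apply to every solution. An *$\varepsilon$-trajectory* is a piecewise $C^1$ curve $x:[0,\infty)\to P^\circ$ with $\|\dot u+d(x)\|\le\varepsilon$.

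The norm *solves* the program if $\langle c,x(t)\rangle\to z^*$ along every trajectory. Let

$$L(x)=1+\|\log x\|.$$

The norm solves the program *without stalling* if for all real $\gamma_1>\gamma_0>z^*$ there is a constant $K$ with the following property: every trajectory with $\langle c,x_0\rangle\le\gamma_1$ has $\langle c,x(t)\rangle\le\gamma_0$ for $t\ge K\,L(x_0)$.

### B. Condensers

A *condenser* is a partition of $[n]$ into a *ground* $G$, which may be empty, a nonempty *plate* $E$, and $k\ge0$ nonempty *floating blocks* $T_1,\dots,T_k$. A vector is *admissible* if it equals $0$ on $G$, equals $1$ on $E$, and is constant on each floating block. The admissible vector $\phi$ of least norm is the *equilibrium potential* of the condenser. A norm has only finitely many equilibrium potentials.

The norm satisfies the *maximum principle* if, for every condenser,

$$\phi_i<1\quad\text{for all } i\notin E.\tag{2.3}$$

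It satisfies the *restricted maximum principle* if (2.3) holds for every condenser whose potential has $\min_i\phi_i=0$.

### C. Main results

The first theorem holds whether or not the trajectory approaches optimality.

**Theorem 2.1.** *Let the norm be regular, and let $x(t)$ be a trajectory along which the objective has a finite limit $\gamma$. Then the vector*

$$\frac{\log x(t)}{\log(\langle c,x(t)\rangle-\gamma)}$$

*converges to an equilibrium potential. Every equilibrium potential arises in this way.*

**Theorem 2.2.** *For a regular norm the following are equivalent.*

(a) *The maximum principle holds.*

(b) *The norm solves every linear program without stalling.*

(c) *For some $\varepsilon>0$, the objective tends to $z^*$ along every $\varepsilon$-trajectory of every linear program.*

*The restricted maximum principle is equivalent to each of* (b) *and* (c) *for bounded programs.*

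*If some equilibrium potential $\phi$ has a coordinate greater than $1$, then there is a program, bounded if $\min_i\phi_i=0$, on which the objective has a limit greater than $z^*$ for an open set of starting points.*

**Theorem 2.3.** *Let a regular norm satisfy the maximum principle. There are $\bar\alpha,B>0$, depending only on the norm, such that on every linear program the iteration*

$$x_{k+1}=x_k-\alpha_kX_k\,d(x_k),\qquad 0<\alpha_k\le\bar\alpha,\quad \textstyle\sum\alpha_k=\infty,\tag{2.4}$$

*started in $P^\circ$, stays in $P^\circ$ and has $\langle c,x_k\rangle\to z^*$. If $z^*$ is finite and $0<\zeta<1$, then $\langle c,x_k\rangle-z^*\le\zeta$ as soon as*

$$\alpha_0+\dots+\alpha_{k-1}\ \ge\ K\,L(x_0)+2B\log(1/\zeta).$$

*Here $K$ depends only on the norm, the program and an upper bound for $\langle c,x_0\rangle$. For bounded programs the restricted maximum principle suffices.*

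For Riemannian metrics on bounded programs the criterion is explicit. Put

$$\mu(C)=\min\Big\{\sum_{j\in N}C_{ij}\ :\ i\in N\subsetneq[n]\Big\}.$$

**Theorem 2.4.** *The metric* (1.1) *solves every bounded program without stalling if and only if $\mu(C)>0$.*

*If $\mu(C)<0$, there is a program on a triangle for which an open set of trajectories converges to a non-optimal vertex.*

*If $\mu(C)=0$, there are a program on a triangle, a constant $K$, and starting points $x_0$ with $L(x_0)\to\infty$, from which the objective stays at least $z^*+1$ for a time $e^{L(x_0)/K}$.*

In particular, every positive definite $C$ with nonnegative entries solves all bounded programs, however far it is from diagonal.

For $a\in\mathbb R^n$ put $H_a=aa^T-\operatorname{diag}(a)$. The monomial $x^a=\prod x_i^{a_i}$ has Hessian $x^aX^{-1}H_aX^{-1}$.

**Theorem 2.5.** *Every trajectory of the metric* (1.1), *on every linear program, lies on a real algebraic curve if and only if $C$ is diagonal or $C$ is a real multiple of $H_a$ for some $a\in\mathbb Q^n$.*

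**Corollary 2.6.** *The metrics* (1.1) *that solve every linear program and have only algebraic trajectories are exactly those for which $C$ is a positive multiple of one of the following:*

(i) *a positive diagonal matrix;*

(ii) *$H_a$, with $a\in\mathbb Q^n$ and all $a_i<0$;*

(iii) *$-H_a$, with $a\in\mathbb Q^n$, all $a_i>0$ and $\sum a_i<1$.*

Family (i) is weighted affine scaling. The monomials in (ii) are multiplicative barriers, of the kind used by Iri and Imai [II]. Those in (iii) are concave powers of weighted geometric means; compare [BC].

These results have three limitations. The convergence statements concern objective values, so when the optimum is not unique we do not claim that $x(t)$ converges. We give no polynomial bound on $K$, and the examples of Megiddo and Shub [MS] should be kept in mind here. Finally, in the borderline case $\mu(C)=0$ we prove that exact trajectories can stall and that approximate ones can fail, but we do not decide whether exact trajectories always reach the optimal value eventually.

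## 3. Equilibrium potentials

From now on the norm is regular. Put

$$Q(h)=\tfrac12\|h\|^2,\qquad q(h)=\nabla Q(h).$$

The function $Q$ is $C^1$ and strictly convex. We have $\langle q(h),h\rangle=\|h\|^2$ and $|\langle q(h),h'\rangle|\le\|h\|\,\|h'\|$. We call $q_i(h)$ the *charge* at $i$. For the metric (1.1), $q(h)=Ch$.

By convexity, an admissible vector is the equilibrium potential if and only if each floating block has total charge zero. The plate then has total charge $\|\phi\|^2>0$. Floating blocks on which $\phi=0$ may be added to the ground without changing $\phi$.

A *test function* is a 1-Lipschitz function $F:\mathbb R\to\mathbb R$ with $F(0)=0$.

**Lemma 3.1.** *If $\phi\ne0$ and $\langle q(\phi),F(\phi)\rangle=F(1)\|\phi\|^2$ for every test function $F$, then $\phi$ is an equilibrium potential.*

*Proof.* Given $\lambda\ne0$, choose $F$ nonzero at $\lambda$ and zero at all other points of $\{0,1,\phi_1,\dots,\phi_n\}$. We find that the set $\{i:\phi_i=\lambda\}$ has total charge $0$ if $\lambda\neq1$. If $\lambda=1$ it has total charge $\|\phi\|^2$, and so is nonempty. The level sets of $\phi$ therefore form a condenser with potential $\phi$. ■

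**Lemma 3.2.** *Let $\phi$ be an equilibrium potential. Assume the maximum principle, or assume the restricted maximum principle and $\min_i\phi_i=0$. Then for each $i$, either $\phi_i<1$ or $q_i(\phi)>0$.*

*Proof.* We may take the ground to be the zero set of $\phi$. By (2.3) it suffices to consider $i\in E$. If $E=\{i\}$, then $q_i(\phi)=\|\phi\|^2>0$. Otherwise remove $i$ from the plate and make $\{i\}$ a new floating block. The vector $\phi$ is admissible for the new condenser.

Under the first hypothesis, let $\psi$ be the potential of the new condenser. Under the second, let $\psi$ be its *nonnegative* admissible vector of least norm. In the second case $\min_j\psi_j=0$, and $\psi$ is the potential of the condenser obtained by adding to the ground the floating blocks on which $\psi$ vanishes.

In both cases $\psi_i<1$. Hence $\psi\ne\phi$ and $Q(\psi)<Q(\phi)$. The old floating blocks have zero total charge for $\phi$, so convexity gives

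$$0>Q(\psi)-Q(\phi)\ge\langle q(\phi),\psi-\phi\rangle=q_i(\phi)(\psi_i-1).$$

Thus $q_i(\phi)>0$. ■

**Lemma 3.3.** *The metric* (1.1) *satisfies the restricted maximum principle if and only if $\mu(C)>0$.*

*Proof.* For nonempty $N\subsetneq[n]$, the vector $e_N$ is the potential of the condenser with plate $N$ and ground $[n]\setminus N$. Necessity therefore follows from Lemma 3.2.

Conversely, let $\mu(C)>0$, and let $\phi$ be a potential with minimum $0$ and maximum $m\ge1$. Write $\phi=\int_0^m e_{N_t}\,dt$ with $N_t=\{j:\phi_j>t\}\ne[n]$. If $\phi_i=m$, then $i\in N_t$ for all $t<m$, so $(C\phi)_i\ge m\,\mu(C)>0$. A floating block has total charge zero, so its value is less than $m$. Hence $m=1$ and (2.3) holds. ■

We give three examples concerning the unrestricted principle.

1. Suppose the norm is unchanged by reversing the sign of any coordinate. This is the inversion invariance of [BL1], and it holds for the $\ell_p$ norms, $1<p<\infty$. Then $q_i(h)=0$ whenever $h_i=0$. Every potential is therefore $e_E$, and the maximum principle holds.

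2. Suppose $C$ is strictly diagonally dominant. Then $\phi_i(C\phi)_i>0$ wherever $|\phi_i|$ is maximal. No floating block attains this maximum, so the maximum principle holds.

3. The positive definite matrix with rows $(5,2,0)$, $(2,2,1)$, $(0,1,1)$ has $\mu(C)>0$. It maps $(1,-2,2)^T$ to $(1,0,0)^T$, so $(1,-2,2)^T$ is an equilibrium potential. The two maximum principles are therefore different.

## 4. The exponents of a trajectory

### A. Estimates near a level set

Fix a linear program and a real number $\gamma$. At points $x\in P^\circ$ where $g=\langle c,x\rangle-\gamma$ lies in $(0,1)$, define

$$\tau=-\log g,\qquad p=-\frac{\log x}{\tau},\qquad \delta=\frac{g}{\sigma(x)}\,d(x).$$

Thus $x_i=g^{p_i}$ and $\|\delta\|=g/\sigma(x)$. The vector $\delta$ minimizes $Q$ on $\{h\in V_x:\langle c,Xh\rangle=g\}$. The Lagrange condition for this problem is

$$\langle q(\delta),h\rangle=\|\delta\|^2\,\frac{\langle c,Xh\rangle}{g}\qquad(h\in V_x),\tag{4.1}$$

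where the multiplier is found by setting $h=\delta$.

In this section and the next, $K$ denotes positive constants that may depend on the norm, the program and the levels under discussion. They never depend on $x$, on a test function or on a trajectory.

**Lemma 4.1.** *For each such $x$ and each test function $F$ there is $h\in V_x$ with*

$$\|h-F(p)\|\le K/\tau,\qquad \big|\langle c,Xh\rangle/g-F(1)\big|\le K/\tau .$$

*Proof.* The positive vector $z=(1,x,g)$ lies in the fixed subspace

$$M=\{(y_0,y,y_{n+1}):\ Ay=y_0b,\ \ y_{n+1}=\langle c,y\rangle-\gamma y_0\}\subset\mathbb R^{n+2}.$$

For each set $S$ of indices, choose a linear right inverse for the coordinate projection of $M$ onto its image in $\mathbb R^S$. Let $K_0$ bound these finitely many maps in the sup norm.

Put $Z=\operatorname{diag}(z)$. Let $\lambda_1<\dots<\lambda_m$ be the distinct values of $\log z_i$. For $k<m$ put $S_k=\{i:\log z_i\le\lambda_k\}$ and $\ell_k=\lambda_{k+1}-\lambda_k$. Lift the restriction of $z$ to $S_k$ back to $M$, and multiply by $Z^{-1}$. This gives $w_k\in Z^{-1}M$ which equals $1$ on $S_k$ and has absolute value at most $K_0e^{-\ell_k}$ elsewhere.

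The function $f(\lambda)=\tau F(-\lambda/\tau)$ is a test function, and

$$f(\log z)=f(\lambda_m)\,e-\sum_{k<m}\big(f(\lambda_{k+1})-f(\lambda_k)\big)\,e_{S_k}.$$

Replace each $e_{S_k}$ by $w_k$. Since $e\in Z^{-1}M$, the result $w$ lies in $Z^{-1}M$. Each of its coordinates differs from that of $f(\log z)=\tau\,(0,F(p),F(1))$ by at most

$$K_0\sum_{k<m}\ell_ke^{-\ell_k}\le(n+1)K_0 .$$

Subtract a multiple of $e$ from $w$ to make its initial coordinate zero. This at most doubles the error. A vector of $Z^{-1}M$ with initial coordinate zero has the form $(0,h,\langle c,Xh\rangle/g)$ with $h\in V_x$. Dividing by $\tau$ proves the lemma. ■

Put $B=1+\max\{\|h\|:h\in[0,1]^n\}$.

**Lemma 4.2.** *There is $\tau_0>0$ such that, if $\tau\ge\tau_0$, then $\|\delta\|\le B$ and*

$$\big|\langle q(\delta),F(p)\rangle-F(1)\|\delta\|^2\big|\le K/\tau\quad\text{for every test function }F.\tag{4.2}$$

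*Proof.* Apply Lemma 4.1 with $F(\lambda)=\min(\max(\lambda,0),1)$. The minimality of $\delta$ gives $\|\delta\|\le(B-1+K/\tau)/(1-K/\tau)$, which is at most $B$ for large $\tau$. For general $F$, substitute the vector of Lemma 4.1 into (4.1). ■

### B. Monotonicity

Consider an $\varepsilon$-trajectory with $\varepsilon\le\frac12$. Write $\dot u=-d+v$, where $v\in V_x$ and $\|v\|\le\varepsilon$. Then

$$\frac{d}{dt}\langle c,x\rangle=-(1-\theta)\,\sigma(x),\qquad|\theta|\le\varepsilon .\tag{4.3}$$

We need two lower bounds. Since $\sigma(x)$ is the maximum of $\langle c,y\rangle/\|X^{-1}y\|$ over nonzero $y\in\ker A$, testing with one fixed $y$ gives

$$\sigma(x)\ge e^{-K L(x)}.\tag{4.4}$$

The same formula shows that for a positive diagonal matrix $D$, with $x$ and $Dx$ in $P^\circ$,

$$\sigma(x)/\|D^{-1}\|\ \le\ \sigma(Dx)\ \le\ \|D\|\,\sigma(x),\tag{4.5}$$

where operator norms are used. In unit time $u$ moves by at most $\frac32$. Hence (4.3) and (4.5) give a constant $\kappa>0$, *depending only on the norm*, such that

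$$\langle c,x(t)\rangle-\langle c,x(t+1)\rangle\ge\kappa\,\sigma(x(t)).\tag{4.6}$$

In particular,

$$g(t+1)>0\quad\Longrightarrow\quad\|\delta(t)\|\ge\kappa .\tag{4.7}$$

Define $\Delta(p,\delta)=\langle q(p)-q(\delta),\,p-\delta\rangle$. This function is continuous. By strict convexity it is positive when $p\ne\delta$.

**Lemma 4.3.** *Along an $\varepsilon$-trajectory with $\varepsilon\le\frac12$, and while $0<g\le e^{-\tau_0}$, we have $\dot\tau\ge1/(2B)$, $\|du/d\tau\|\le3B$, and*

$$\tau\,\frac{d}{d\tau}Q(p)\ \le\ -\Delta(p,\delta)+\frac K\tau+4\varepsilon B\,\|p\| .\tag{4.8}$$

*Proof.* By (4.3), $\dot\tau=(1-\theta)/\|\delta\|\ge1/(2B)$. Consequently

$$-\frac{du}{d\tau}=\delta+\rho,\qquad \rho=\|\delta\|\,\frac{\theta d-v}{1-\theta},\qquad\|\rho\|\le4\varepsilon B .$$

This gives the second bound, and also $\tau\,dp/d\tau=\delta-p+\rho$. Therefore

$$\tau\,\frac{d}{d\tau}Q(p)=-\Delta(p,\delta)+\langle q(\delta),\delta-p\rangle+\langle q(p),\rho\rangle .$$

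The middle term is at most $K/\tau$, by (4.2) with $F(\lambda)=\lambda$. The last term is at most $\|p\|\,\|\rho\|$. ■

*Proof of Theorem 2.1.* Here $\varepsilon=0$, and $g$ decreases strictly to $0$. For large $t$ we have $\kappa\le\|\delta\|\le B$, and $p$ is bounded by Lemma 4.3. Use the parameter $\nu=\log\tau$. Then $dp/d\nu=\delta-p$ is bounded. Integrating (4.8) gives $\int^\infty\Delta\,d\nu<\infty$.

Suppose $p(\nu_k)\to\phi$ with $\nu_k\to\infty$. Put $\ell_k=(1/k+\int_{\nu_k}^\infty\Delta\,d\nu)^{1/2}$, so that $\ell_k\to0$. The interval $[\nu_k,\nu_k+\ell_k]$ contains a point at which $\Delta\le\ell_k$. Along these points both $p$ and $\delta$ tend to $\phi$, and so $\phi\ne0$. Passing to the limit in (4.2) and applying Lemma 3.1, we see that $\phi$ is an equilibrium potential. The limit set of $p$ is thus finite. It is also connected, so it is a single point.

Conversely, given a condenser, require $x_i=1$ on $G$, and require $x$ to be constant on $E$ and on each $T_j$. Minimize the common value on $E$. Then $d(x)=\phi/\|\phi\|$ everywhere, $\gamma=0$, and $p\to\phi$. ■

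## 5. The maximum principle implies convergence

Throughout this section we assume either the maximum principle, or the restricted maximum principle with all programs bounded.

### A. Crossing a non-optimal level

The next lemma shows that the dissipation term in (4.8) cannot be small near a non-optimal level.

**Lemma 5.1.** *There is $\eta\in(0,1]$, depending only on the norm, with the following property. For every program and every $\gamma>z^*$, at all points where $\tau$ is sufficiently large and $\|\delta\|\ge\kappa$, we have $\|p-\delta\|\ge\eta$.*

*Proof.* For $\eta\ge0$, let $\mathcal K_\eta$ be the set of pairs $(p,\delta)\in\mathbb R^n\times\mathbb R^n$ such that

$$\kappa\le\|\delta\|\le B,\qquad\|p-\delta\|\le\eta,\qquad\langle q(\delta),F(p)\rangle=F(1)\|\delta\|^2\ \text{ for all test functions }F.$$

In the restricted case we also require $\min_ip_i=0$. These sets are compact and depend only on the norm. They decrease to $\mathcal K_0$ as $\eta\downarrow0$. By Lemmas 3.1 and 3.2, $\mathcal K_0$ lies in the open set

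$$\mathcal U=\{(p,\delta):\ \text{for each } i,\ \ p_i<1\ \text{ or }\ q_i(\delta)>0\}.$$

Fix $\eta\in(0,1]$ with $\mathcal K_\eta\subset\mathcal U$.

Suppose the conclusion fails for some program and some $\gamma>z^*$. Then there is a sequence of points with $\tau\to\infty$, $\|\delta\|\ge\kappa$ and $\|p-\delta\|<\eta$. By Lemma 4.2 we may assume that $(p,\delta)$ converges to some $(\bar p,\bar\delta)$.

If $P$ is bounded, then $0\notin P$, since otherwise $P$ would be a nonzero cone. So $\max_ix_i$ is bounded above and away from zero, and $\min_i\bar p_i=0$. In both cases, therefore, $(\bar p,\bar\delta)\in\mathcal K_\eta\subset\mathcal U$.

Define the dual estimate

$$s=\frac{g}{\|\delta\|^2}\,X^{-1}q(\delta),\qquad\text{so that}\qquad s_i=\frac{g^{1-p_i}\,q_i(\delta)}{\|\delta\|^2}.$$

If $\bar p_i<1$, then $s_i\to0$. Otherwise $q_i(\bar\delta)>0$, and $s_i$ is eventually positive. Moreover $\langle s,x\rangle=g\langle q(\delta),e\rangle/\|\delta\|^2\to0$.

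By (4.1), $s-c$ is orthogonal to $\ker A$. So for any fixed $y\in P$,

$$\langle c,y\rangle=\gamma+g+\langle s,y\rangle-\langle s,x\rangle .$$

Taking the lower limit gives $\langle c,y\rangle\ge\gamma$. This contradicts $\gamma>z^*$. ■

**Lemma 5.2.** *There is $\varepsilon_0\in(0,\frac12]$, depending only on the norm, such that the following holds. For every program and all real $\gamma_1>\gamma_0>z^*$, there is $K$ such that every $\varepsilon_0$-trajectory with $\langle c,x_0\rangle\le\gamma_1$ has $\langle c,x(t)\rangle\le\gamma_0$ for $t\ge KL(x_0)$.*

*Proof.* Put $R=1+3B$ and

$$m=\min\{\Delta(p,\delta):\ \|p\|\le R,\ \|\delta\|\le B,\ \|p-\delta\|\ge\eta\}>0 .$$

Choose $\varepsilon_0\le\frac12$ with $4\varepsilon_0BR\le m/4$.

Fix $\gamma>z^*$. Take $\tau_0$ so large that three conditions hold: Lemma 5.1 applies for $\tau\ge\tau_0$; Lemma 4.2 applies to both $(c,\gamma)$ and $(-c,-\gamma)$; and $K/\tau_0\le m/4$ in (4.8). Let $I_\gamma=(\gamma-e^{-\tau_0},\gamma+e^{-\tau_0})$. We claim that if the objective lies in $I_\gamma$ at time $t_0$, then it has left $I_\gamma$ by time $t_0+KL_0$, where $L_0=L(x(t_0))$.

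*Above the level.* Suppose that $g(t_0)>0$, and that $g(t_1+1)>0$ for some $t_1\ge t_0$. By (4.7), $\|\delta\|\ge\kappa$ on $[t_0,t_1]$, and so $\|p-\delta\|\ge\eta$ there. Also $g(t_0)\ge\kappa\,\sigma(x(t_0))$. By (4.4), the number

$$\tau_1=\max\{\tau(t_0),\|u(t_0)\|\}$$

is therefore at most $KL_0$.

For $\tau\ge\tau_1$, Lemma 4.3 gives $\|u\|\le\tau_1+3B\tau$, so $\|p\|\le R$. In this range (4.8) yields

$$\frac{dQ(p)}{d\log\tau}\le-\frac m2 .$$

Since $0\le Q(p)\le R^2/2$, we must have $\tau(t_1)\le\tau_1e^{R^2/m}$. As $\dot\tau\ge1/(2B)$, this gives $t_1-t_0\le KL_0$. The level $\gamma$ is thus reached within time $KL_0$.

*Below the level.* Suppose $\tilde g=\gamma-\langle c,x\rangle\ge0$ at time $t_0$. By (4.4) and (4.6), $\tilde g(t_0+1)\ge e^{-KL_0}$. While $\tilde g<e^{-\tau_0}$, Lemma 4.2 applied to $(-c,-\gamma)$ gives $\tilde g\le B\sigma$. Then by (4.3), $\log\tilde g$ increases at rate at least $1/(2B)$. So $I_\gamma$ is left within time $KL_0$.

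Since $L(x(t))\le L(x(t_0))+\frac32(t-t_0)$, the two estimates combine to prove the claim.

Cover $[\gamma_0,\gamma_1]$ by finitely many intervals $I_\gamma$. The objective is decreasing, so it never returns to an interval it has left. Each passage multiplies the bound on $L$ by at most a constant. The total time is therefore at most $KL(x_0)$. ■

Lemma 5.2 proves that (a) implies (b) and (c) in both versions of Theorem 2.2.

### B. The short-step algorithm

*Proof of Theorem 2.3.* Join the iterates by line segments, traversing the $k$-th in time $\alpha_k$. We show that this polygon is an $\varepsilon_0$-trajectory when $\bar\alpha$ is small.

On the $k$-th segment, $x=Dx_k$ with $D=I-t\operatorname{diag}(d(x_k))$ and $0\le t\le\bar\alpha$. Given $\omega>0$, we can choose $\bar\alpha$, depending only on $\omega$ and the norm, so that $D$ has positive diagonal and $\|D\|,\|D^{-1}\|\le1+\omega$.

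The vector $h=-\dot u=D^{-1}d(x_k)$ lies in $V_x$, and $\|h\|\le1+\omega$. By (4.5),

$$\langle c,Xh\rangle=\sigma(x_k)\ge\sigma(x)/(1+\omega).$$

It follows that $\|h+d(x)\|\ge2-\omega$. By strict convexity and compactness, $\|h-d(x)\|\le\varepsilon_0$ once $\omega$ is below a threshold depending only on the norm.

Lemma 5.2 now gives $\langle c,x_k\rangle\to z^*$. If $z^*$ is finite, apply Lemma 4.3 with $\gamma=z^*$. The gap falls below $e^{-\tau_0}$ by time $KL(x_0)$, and afterwards its logarithm decreases at rate at least $1/(2B)$. ■

## 6. Programs on which steepest descent fails

We now complete the proofs of Theorems 2.2 and 2.4.

### A. The construction

Suppose a condenser violates (2.3). Take its ground to be the zero set of its potential $\phi$, and put $T_0=E$. Let $f_j$ be the value of $\phi$ on $T_j$, numbered so that $f_1\ge1=f_0$. Put $J=\{j:f_j>0\}$.

Consider the program with objective $\xi_0-\xi_1$ and constraints

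$$x_i=\xi_j\quad(i\in T_j,\ 0\le j\le k),\qquad x_i=1-\sum_{j\in J}\xi_j\quad(i\in G),\qquad x\ge0 .\tag{6.1}$$

It has $z^*\le-1$. If $\min_i\phi_i=0$, then $G\ne\emptyset$ and $J=\{0,\dots,k\}$, so the feasible region is a simplex and $z^*=-1$.

Put $r=\xi_1/\xi_0$. The vectors $h\in V_x$ are those with an arbitrary value $h^{(j)}$ on each $T_j$, and with the value

$$-\sum_{j\in J}\xi_jh^{(j)}\Big/\Big(1-\sum_{j\in J}\xi_j\Big)$$

on $G$. For such $h$ we have $\langle c,Xh\rangle=\xi_0(h^{(0)}-rh^{(1)})$. So $d(x)$ is the normalization of the vector of least norm in $V_x$ satisfying $h^{(0)}=1+rh^{(1)}$.

This minimization problem depends only on $r$ and on the $\xi_j$ with $j\in J$. When these parameters vanish, it is the problem that defines $\phi$. Near that point its solution depends continuously on the parameters, and analytically if $Q$ is quadratic. Hence on the open set

$$\Omega_\rho=\{x\in P^\circ:\ r<\rho,\ \ \xi_j<\rho\ \text{ for } j\in J\}$$

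we have $\big\|d(x)-\phi/\|\phi\|\big\|\le\omega(\rho)$, where $\omega(\rho)\to0$ as $\rho\to0$. In the Riemannian case we may take $\omega(\rho)=K\rho$.

Let $\rho$ be small. The objective is positive on $\Omega_\rho$. Along a trajectory in $\Omega_\rho$, each $\xi_j$ with $j\in J$ decreases exponentially, and

$$\frac{d}{dt}\log r\le\frac{1-f_1}{\|\phi\|}+K\omega(\rho).\tag{6.2}$$

### B. Consequences

*Completion of the proof of Theorem 2.2.* If $f_1>1$, then by (6.2) the set $\Omega_\rho$ is forward invariant for small $\rho$. Along every trajectory starting in it, the objective tends to $0>z^*$. This proves the last assertion of the theorem.

Now assume only that $f_1\ge1$. Start at $\xi_1=\rho^4$, with $\xi_j=\rho^2$ for the other $j\in J$ and $\xi_j=1$ for $j\notin J$. Then $r=\rho^2$ and $L(x_0)\le K\log(1/\rho)$. The trajectory can leave $\Omega_\rho$ only by reaching $r=\rho$. By (6.2) the objective stays positive for a time at least

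$$\frac{\log(1/\rho)}{K\,\omega(\rho)} .\tag{6.3}$$

The ratio of (6.3) to $L(x_0)$ is unbounded as $\rho\to0$, so (b) fails.

Finally, consider the curve $\xi_j(t)=\xi_j(0)\,e^{-tf_j/\|\phi\|}$ starting in $\Omega_\rho$. It stays in $\Omega_\rho$, and its objective tends to $0$. On it, $-\dot u$ equals $\phi/\|\phi\|$ off $G$ and is $O(\rho)$ on $G$. For any given $\varepsilon>0$ it is therefore an $\varepsilon$-trajectory once $\rho$ is small. So (c) fails.

If the restricted principle is violated, the program (6.1) is bounded, so the same arguments prove the bounded version. ■

*Proof of Theorem 2.4.* The first assertion follows from Theorem 2.2 and Lemma 3.3.

Suppose $(Ce_N)_i=\mu(C)\le0$, with $i\in N\subsetneq[n]$. Since $C_{ii}>0$, we have $N\ne\{i\}$. Take the condenser with $G=[n]\setminus N$, $E=N\setminus\{i\}$ and $T_1=\{i\}$. The zero charge condition gives

$$f_1=1-\mu(C)/C_{ii}\ge1 ,$$

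and the region (6.1) is a triangle with $z^*=-1$.

If $\mu(C)<0$, all trajectories starting in $\Omega_\rho$ converge to the vertex $\xi_0=\xi_1=0$. If $\mu(C)=0$, then (6.3) with $\omega(\rho)=K\rho$ is at least $e^{L(x_0)/K'}$ for a suitable constant $K'$ and all small $\rho$. ■

The example (1.2) is this construction with $\phi=(1,2,0)^T$.

## 7. Invariant metrics with algebraic trajectories

For the metric (1.1), trajectories are real analytic, and we consider them for all $t\in\mathbb R$. We use the following consequence of Puiseux's theorem.

(P) *Suppose a continuous path $(y_1,y_2)$ in the positive quadrant lies on a real algebraic curve, and $y_1\to0$ monotonically. Then $\log y_2/\log y_1$ has a finite rational limit.*

*Proof of Theorem 2.5.* For sufficiency we follow the Legendre transform argument of [BL2]. If $C$ is diagonal, let $f=-\sum C_{ii}\log x_i$. Otherwise let $f=\pm x^a$, with the sign that makes $f$ convex. In both cases $\nabla^2f$ is a positive function times $X^{-1}CX^{-1}$.

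Let $\pi$ be the orthogonal projection onto $\ker A$. Along a trajectory, the derivative of $\pi\nabla f(x)$ is a multiple of $\pi c$, so $\pi\nabla f(x)$ stays on a line. The map $\pi\nabla f$ is semialgebraic, and it is injective on $P^\circ$ by strict convexity. The preimage of a line is thus a semialgebraic set of dimension at most one. Such a set lies on an algebraic curve.

For necessity, assume that all trajectories are algebraic. Put

$$w=Ce,\qquad W=\operatorname{diag}(w),\qquad S=\langle w,e\rangle>0 .$$

We test $C$ on three families of two-dimensional cones.

*Step 1.* Let $v\ne0$ be orthogonal to $w$. Minimize $\langle w,x\rangle$ over the nonnegative part of the plane spanned by $e$ and $v$. In the coordinates $x=\xi(e+rv)$ the objective is $S\xi$, and

$$X^{-1}dx=e\,d\log\xi+h(r)\,dr,\qquad h_i(r)=\frac{v_i}{1+rv_i}.$$

Trajectories are orthogonal, in the metric (1.1), to the lines on which $\xi$ is constant. Hence $\langle w,h\rangle\,d\log\xi+\langle Ch,h\rangle\,dr=0$. Expanding at $r=0$ gives

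$$\frac{dr}{d\log\xi}=\lambda(v)\,r+O(r^2),\qquad\lambda(v)=\frac{\langle Wv,v\rangle}{\langle Cv,v\rangle}.$$

If $\lambda(v)\ne0$, a trajectory through a point with small $r>0$ has $r\to0$ in one time direction, with $\log\xi/\log r\to1/\lambda(v)$. By (P), $\lambda(v)$ is rational for every $v$. It is a continuous function on the projective space of $w^\perp$, which is connected. So it is a rational constant $\lambda$.

The symmetric form $\lambda C-W$ therefore vanishes on $w^\perp$, and $(\lambda C-W)e=(\lambda-1)w$. Since $\mathbb R^n=\mathbb Re\oplus w^\perp$, these two facts determine the form:

$$\lambda C=W+\frac{\lambda-1}{S}\,ww^T .\tag{7.1}$$

*Step 2.* We exclude $\lambda=0$. In that case (7.1) shows that $W$ has rank one, so $w=Se_{\{k\}}$ for some $k$. Impose $x_k=\xi$ and $x_i=r\xi$ for all $i\ne k$, and minimize $\xi(1+r)$.

With $v=e-e_{\{k\}}$ we have $\langle Ce,v\rangle=0$. The metric is therefore $S(d\log\xi)^2+S'(d\log r)^2$, where $S'=\langle Cv,v\rangle$. The trajectories satisfy $d\log\xi/d\log r=(S'/S)(1+1/r)$, so

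$$\log\xi=\frac{S'}{S}\Big(\log r-\frac1r\Big)+\text{constant}.$$

Letting $r\to0$ contradicts (P).

*Step 3.* If $\lambda=1$, then $C$ is diagonal by (7.1). Otherwise put $a=(1-\lambda)w/S$. Then (7.1) becomes

$$H_a=\frac{\lambda(\lambda-1)}{S}\,C,\qquad\text{with}\qquad\sum a_i=1-\lambda .$$

It remains to show that each $a_k$ is rational. Impose $x_k=r\xi$ and $x_i=\xi$ for all $i\ne k$, and minimize $\xi$. On each trajectory $w_k\log\xi+C_{kk}\log r$ is constant. By (P), the number

$$\frac{w_k}{C_{kk}}=\frac{a_k(\sum_i a_i-1)}{a_k(a_k-1)}=\frac{\lambda}{1-a_k}$$

is rational. Since $\lambda$ is a nonzero rational number, so is $1-a_k$. ■

*Proof of Corollary 2.6.* Diagonal matrices satisfy the maximum principle, by the first example in Section 3. So consider $H_a$, and write $a(N)=\sum_{i\in N}a_i$. The principal minor of $H_a$ on $N$ is

$$(1-a(N))\prod_{i\in N}(-a_i).$$

It follows that $H_a$ is definite in exactly three cases:

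- all $a_i<0$, and $H_a$ is positive definite;
- all $a_i>0$ and $a([n])<1$, and $H_a$ is negative definite;
- one entry $a_k$ is positive, the others are negative, and $a([n])>1$, and $H_a$ is positive definite.

We have $(H_a\phi)_i=a_i(\langle a,\phi\rangle-\phi_i)$. So a floating block $T_j$ with $a(T_j)\ne0$ takes the value $\langle a,\phi\rangle$. If this applies to all floating blocks, and $T$ is their union, their common value is

$$\frac{a(E)}{1-a(T)} .$$

In the first case this value is negative, and in the second it is less than $1$. The maximum principle holds in both.

In the third case take $E=\{k\}$ and $T=\{i\}$ for any $i\ne k$, with all other indices in the ground. Since $a_k+a_i\ge a([n])>1$, the floating value $a_k/(1-a_i)$ exceeds $1$. By Theorem 2.2, the metric fails to solve some program. Theorem 2.5 now completes the proof. ■

## REFERENCES

[ABB] F. Alvarez, J. Bolte and O. Brahic, Hessian Riemannian gradient flows in convex programming, SIAM J. Control Optim. **43** (2004), 477–501.

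[AM] I. Adler and R. D. C. Monteiro, Limiting behavior of the affine scaling continuous trajectories for linear programming problems, Math. Programming **50** (1991), 29–51.

[BC] A. Barbara and J.-P. Crouzeix, Concave gauge functions and applications, Z. Oper. Res. **40** (1994), 43–74.

[BD] A. Beurling and J. Deny, Espaces de Dirichlet I. Le cas élémentaire, Acta Math. **99** (1958), 203–224.

[BL1] D. A. Bayer and J. C. Lagarias, The nonlinear geometry of linear programming I. Affine and projective scaling trajectories, Trans. Amer. Math. Soc. **314** (1989), 499–526. (Our references follow the revision of June 24, 1986.)

[BL2] D. A. Bayer and J. C. Lagarias, The nonlinear geometry of linear programming II. Legendre transform coordinates and central trajectories, Trans. Amer. Math. Soc. **314** (1989), 527–581.

[BMSS] I. M. Bomze, P. Mertikopoulos, W. Schachinger and M. Staudigl, Hessian barrier algorithms for linearly constrained optimization problems, SIAM J. Optim. **29** (2019), 2100–2127.

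[CPOC] F. G. M. Cunha, A. W. M. Pinto, P. R. Oliveira and J. X. da Cruz Neto, Generalization of the primal and dual affine scaling algorithms, preprint, Optimization Online (2005).

[D] I. I. Dikin, Iterative solution of problems of linear and quadratic programming, Soviet Math. Dokl. **8** (1967), 674–675.

[II] M. Iri and H. Imai, A multiplicative barrier function method for linear programming, Algorithmica **1** (1986), 455–482.

[K] N. Karmarkar, A new polynomial-time algorithm for linear programming, Combinatorica **4** (1984), 373–395.

[KMP] K. Kurdyka, T. Mostowski and A. Parusiński, Proof of the gradient conjecture of R. Thom, Ann. of Math. **152** (2000), 763–792.

[MS] N. Megiddo and M. Shub, Boundary behavior of interior point algorithms in linear programming, Math. Oper. Res. **14** (1989), 97–146.

[RT] T. Rapcsák and T. T. Thang, A class of polynomial variable metric algorithms for linear optimization, Math. Programming **74** (1996), 319–331.

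[T] T. Tsuchiya, Global convergence of the affine scaling methods for degenerate linear programming problems, Math. Programming **52** (1991), 377–404.

[TL] P. Tseng and Z.-Q. Luo, On the convergence of the affine-scaling algorithm, Math. Programming **56** (1992), 301–319.

[TM] T. Tsuchiya and M. Muramatsu, Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems, SIAM J. Optim. **5** (1995), 525–551.

[VY] S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, Math. Programming **74** (1996), 79–120.
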